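# A short convergence proof for the randomly perturbed infomax algorithm under a Sard condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Xin stated that the infomax algorithm with rare, vanishing random perturbations converges almost surely to one piece of the stationary set of its limiting differential equation. We give a short proof for bounded iterates under three conditions: a second moment bound, martingale noise, and the absence of an interval of critical values of the likelihood. The iterates are replaced by a single curve whose velocity error tends to zero, and convergence follows by differentiating the likelihood along this curve. Singular limits are also excluded. The original statement omits the three conditions, although its proof relies on them. Examples show that the statement fails without the second condition, and also without the third. The latter example has a stationary input that is not a mixture of independent sources.

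**AMS subject classifications:** 62L20, 39A50.

**Keywords and phrases:** Blind source separation, randomly perturbed infomax method, stochastic approximation, Sard condition.

## 1. Introduction

In blind source separation one observes a mixture $x=As$ of independent signals and looks for a matrix $W$ that undoes the mixing. The infomax method [1, 3] chooses hypothetical source densities $q_j$ and sets $f_j=-q_j'/q_j$ and $f(y)=(f_1(y_1),\dots,f_d(y_d))^T$. It then climbs the likelihood, which up to a constant is

$$J(W)=\log|\det W|-\Phi(W),\qquad \Phi(W)=E\sum_{j=1}^d\int_0^{(Wx)_j}f_j(u)\,du .$$

The mean motion of the natural gradient algorithm is the ordinary differential equation (ODE)

$$\dot W=h(W):=g(W)W,\qquad g(W)=I-E[f(Wx)(Wx)^T]. \tag{1.1}$$

We write $S=\{h=0\}$ for its stationary set and $Z=\{g=0\}$ for the solutions of the steady state equation.

To move the iterates away from saddle points, He and Xin [8] add occasional random perturbations. Their Theorem 2.2 concerns bounded iterates, stationary input and continuous $f$. It asserts that the interpolated iterates are equicontinuous, that their limits solve (1.1), and that the iterates converge to one of finitely many disjoint compact pieces of $S$, consisting of points of $Z$.

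As printed, that theorem is false. We prove its conclusions under conditions (A1)–(A3) of section 2, which make explicit what its proof uses. Conditions (A1) and (A2) supply the second moment bound and the martingale property claimed in [8, Lemma 2.1]. Condition (A3) says that $J(Z)$ contains no interval. It is weaker than constancy of $J$ on each of finitely many pieces, which underlies the argument that [8] takes from Kushner and Yin [10, Sec. 5.2]. It holds for the cubic nonlinearity and uniform sources studied in [8].

The usual proofs of such results extract limiting solutions of the ODE. They then exclude repeated excursions between level sets [6, Theorem 3.2], [10], or they use chain transitivity [4, Proposition 6.4]. Closest to ours is the argument of Fort, Moulines, Schreck and Vihola [7, Lemma 4.4 and Proposition 4.6]. It removes a convergent noise series by means of auxiliary sequences restarted at late times. Splitting noise into a convergent series and a vanishing term is also the decomposition condition studied in [13], and auxiliary iterates give one-step estimates for contractive problems in [5]. We borrow this device, together with the idea from [4, 6] that a regular level acts as a barrier.

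The simplification is to put all the randomness, including the possibly nonsummable perturbations, into one curve $X$ with $\dot X=h(X)+o(1)$. The barrier property then reduces to the sign of a derivative. Convergence of the iterates needs no limiting trajectories, excursion estimates or invariance principle. A separate determinant estimate excludes singular limits such as $0\in S\setminus Z$, a case that [8] does not address.

Section 2 contains the whole proof. Section 3 gives sufficient conditions for (A3). Section 4 presents the counterexamples and is not used in the proof.

## 2. Analysis of convergence

The algorithm is

$$W_{n+1}=(I+\nu_nG_n)W_n+\begin{cases}b_k\chi_k,& n=\varepsilon_k,\\ 0,&\text{otherwise},\end{cases}\qquad G_n=I-\frac1L\sum_{i=nL+1}^{(n+1)L}f(W_nx(i))(W_nx(i))^T. \tag{2.1}$$

We keep the setting of [8]. The $f_j$ are continuous, and the input $x(i)$ is stationary with the law of $x$. The steps $\nu_n>0$ satisfy $\sum\nu_n=\infty$ and $\sum\nu_n^2<\infty$. With $t_n=\sum_{j<n}\nu_j$ and $\tau_k=t_{\varepsilon_k}$, the integers $\varepsilon_1<\varepsilon_2<\cdots$ satisfy $T_k:=\tau_{k+1}-\tau_k\to\infty$. The amplitudes $b_k>0$ tend to zero. The entries of the matrices $\chi_k$ are uniform on $[-1,1]$ and independent of one another, of the input and of $W_0$.

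Matrices carry the Frobenius norm. Let $\mathcal F_n$ be generated by $W_0$, the $x(i)$ with $i\le nL$, and the $\chi_k$ with $\varepsilon_k<n$. Our conditions are:

- **(A1)** $E\sup_{|W|\le R}|f(Wx)|^2|x|^2<\infty$ for every $R$.
- **(A2)** $E[G_n\mid\mathcal F_n]=g(W_n)$ on each event $\{|W_n|\le R\}$.
- **(A3)** $J(Z)$ contains no interval of positive length.

Condition (A1) is automatic for bounded input. Given (A1), condition (A2) holds if the blocks of $L$ samples are independent of one another and of $W_0$.

By (A1), $\Phi$ is $C^1$ and $g(W)=I-\nabla\Phi(W)W^T$. Hence $g$ is continuous, and $Z$ is exactly the set of invertible matrices in $S$. The function $V=e^{2J}=(\det W)^2e^{-2\Phi}$ is $C^1$ on all matrices. The derivative of $\det$ at $W$ in the direction $gW$ is $\operatorname{tr}g\,\det W$, so

$$\langle\nabla\Phi,h\rangle=\langle I-g,g\rangle=\operatorname{tr}g-|g|^2,\qquad \langle\nabla V,h\rangle=2V|g|^2. \tag{2.2}$$

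Define the interpolation $\bar W(t)=W_n$ on $[t_n,t_{n+1})$, with $\bar W(t)=W_0$ for $t<0$, and its shifts $W^n(t)=\bar W(t_n+t)$. Let $\tilde W_k=W_{\varepsilon_k+1}-b_k\chi_k$ be the matrix just before the $k$-th perturbation. The loss in the determinant caused by that perturbation is

$$\ell_k=\log^+\frac{|\det\tilde W_k|}{|\det W_{\varepsilon_k+1}|}.$$

All the probability we need is in the first lemma.

**Lemma 2.1.** *Assume (A1) and (A2). Almost surely on $\{\sup_n|W_n|<\infty\}$:*

*(i) the series $\sum\nu_n(G_n-g(W_n))$, $\sum\nu_n(G_n-g(W_n))W_n$ and $\sum\nu_n^2|G_n|^2$ converge;*

*(ii) every $W_{\varepsilon_k+1}$ is invertible, and $\liminf_K K^{-1}\sum_{k\le K}\ell_k<\infty$.*

*Proof.* (i) Multiply the $n$-th terms by $\mathbf 1_{\{|W_n|\le R\}}$. By (A1), (A2) and $\sum\nu_n^2<\infty$, the first two series become $L^2$-bounded martingales and the third has finite mean. Let $R$ run through the integers.

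(ii) Condition on $\tilde W_k$, which is independent of $\chi_k$. The determinant of $\tilde W_k+b_k\chi_k$ is a nonzero polynomial in $\chi_k$, so it is almost surely nonzero. If $\tilde W_k$ is singular, then $\ell_k=0$. Otherwise add the entries of $b_k\chi_k$ one at a time. Each addition multiplies the determinant by $1+aU$, where $U$ is uniform on $[-1,1]$ and $a$ is determined by the earlier entries. If $|a|\le\frac12$, this factor is at least $\frac12$. If $|a|>\frac12$, its density is at most $1$. In both cases

$$E\log^+\frac1{|1+aU|}\le\int_{-1}^1\log\frac1{|u|}\,du=2 .$$

Thus $E\ell_k\le2d^2$, and Fatou's lemma finishes the proof. ∎

Now fix a bounded sample path with properties (i) and (ii). Dots denote right derivatives.

**Lemma 2.2.** *There is a bounded, Lipschitz, piecewise linear curve $X$ such that, as $t\to\infty$,*

$$X(t)-\bar W(t)\to0,\qquad \dot X(t)=h(X(t))+o(1). \tag{2.3}$$

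*Proof.* We add all the sampling noise at time zero and spread each perturbation over the interval that follows it. Let $\beta=b_k\chi_k/T_k$ on $[\tau_k,\tau_{k+1})$ and $\beta=0$ before $\tau_1$. Put

$$X(t)=W_0+\sum_{j\ge0}\nu_j(G_j-g(W_j))W_j+\int_0^t\big(h(\bar W(s))+\beta(s)\big)\,ds .$$

For $t\in[t_n,t_{n+1})\subset[\tau_k,\tau_{k+1})$, summing (2.1) gives

$$X(t)-W_n=(t-t_n)h(W_n)+\sum_{j\ge n}\nu_j(G_j-g(W_j))W_j+\theta\,b_k\chi_k,\qquad|\theta|\le1 .$$

All three terms tend to zero. Also $\dot X=h(\bar W)+\beta$, where $\beta\to0$ and $h$ is uniformly continuous on bounded sets. ∎

**Theorem 2.3.** *Assume (A1) and (A2). Almost surely on $\{\sup_n|W_n|<\infty\}$, the following hold.*

*(a) The step functions $W^n$ are equicontinuous in the extended sense: for some $C$ and all $T,\delta>0$,*

$$\limsup_n\ \sup\{|W^n(t)-W^n(s)|:\ |s|,|t|\le T,\ |t-s|\le\delta\}\le C\delta .$$

*Every subsequence has a further subsequence that converges uniformly on bounded intervals, and every such limit solves (1.1).*

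*(b) The set $\Lambda$ of limit points of $(W_n)$ is compact and connected, and it meets $Z$.*

*(c) If (A3) also holds, then $J(W_n)$ has a finite limit and $\Lambda\subset Z$. Let $B$ be a closed ball containing the iterates. Then $S\cap B$ is a finite union of disjoint compact sets, and for every such decomposition $S_1,\dots,S_N$ the iterates converge to exactly one $S_i$. In fact they converge to a single connected component of $S\cap B$, and this component consists of solutions of $g(W)=0$.*

*Proof.* (a) By (2.3), $W^n-X(t_n+\cdot)\to0$ uniformly on bounded intervals. The shifts of $X$ are uniformly bounded and uniformly Lipschitz. This gives the estimate and, by the Arzelà–Ascoli theorem, the subsequences. Integrating (2.3) shows that each limit satisfies $W(t)=W(0)+\int_0^th(W(s))\,ds$.

(b) The set $\Lambda=\bigcap_t\overline{X([t,\infty))}$ is a decreasing intersection of compact connected sets, so it is compact and connected.

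For large $n$ we have $\nu_n|G_n|\le\frac12$, and then $\log|\det(I+\nu_nG_n)|=\nu_n\operatorname{tr}G_n+O(\nu_n^2|G_n|^2)$. Summing from an invertible iterate $W_{\varepsilon_k+1}$ with $k$ large, and using Lemma 2.1(i), we get

$$\log|\det W_n|\ge\int_0^{t_n}\operatorname{tr}g(\bar W)\,dt-\sum_{k:\,\varepsilon_k<n}\ell_k-O(1).$$

The left side is bounded above. By (2.2) and (2.3), the bounded function $\Phi(X)$ has derivative $\operatorname{tr}g(\bar W)-|g(X)|^2+o(1)$. So the integral equals $\int_0^{t_n}|g(X)|^2dt+o(t_n)$. Taking $n=\varepsilon_{K+1}$ gives

$$\int_0^{\tau_{K+1}}|g(X)|^2\,dt\le\sum_{k\le K}\ell_k+o(\tau_{K+1}).$$

Since $\tau_{K+1}/K\to\infty$, Lemma 2.1(ii) yields $\liminf_t|g(X(t))|=0$. Hence $\Lambda$ meets $Z$.

(c) By (2.2) and (2.3), the function $v(t)=V(X(t))$ satisfies

$$\dot v=2v\,|g(X)|^2+o(1). \tag{2.4}$$

Take $c>0$ outside $V(Z)$. On bounded parts of the closed set $\{V=c\}$, $|g|$ is bounded away from zero. So at large times, $v=c$ implies $\dot v>0$, and $v$ cannot pass from above $c$ to below $c$. By (A3) such $c$ are dense in $(0,\infty)$, so $v$ converges. Its limit is positive by (b), because $V>0$ on $Z$. Thus $J(W_n)$ converges.

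Integrating (2.4) now gives $\int_t^{t+1}|g(X)|^2\to0$. The integrand is uniformly continuous, so $g(X(t))\to0$, as in Barbalat's lemma. Thus $\Lambda\subset Z$.

Finally, $Z$ and $S\setminus Z=S\cap\{\det=0\}$ are both closed, so they split $S\cap B$ into two disjoint compact sets. The connected set $\Lambda$ lies in one member of any finite disjoint compact decomposition. It also lies in one component of $S\cap B$, and that component is contained in $Z$ because it meets $Z$. ∎

**Remark 2.4.** Lemma 2.1(ii) and the determinant estimate in (b) serve only to exclude singular limits. If the iterates are assumed to stay away from singular matrices, Lemma 2.2 and the argument for (c) already prove convergence.

## 3. Analytical structure of equilibria

**Proposition 3.1.** *Assume (A1). Then (A3) holds in each of the following cases.*

*(i) $Z$ is covered by countably many sets on each of which $J$ is constant.*

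*(ii) The $f_j$ are smooth, they and each of their derivatives grow at most polynomially, and $x$ has moments of all orders.*

*(iii) The $f_j$ are merely continuous, and $x$ has a compactly supported density $\rho$ of class $C^{d^2}$.*

*Proof.* In case (i), $J(Z)$ is countable. For the other cases, note that $\nabla J=g(W)W^{-T}$, so $Z$ is the critical set of $J$ on the invertible matrices. Sard's theorem [12] states that a $C^m$ function on an open subset of $\mathbb R^m$ has a null set of critical values. It is therefore enough that $\Phi$ be $C^{d^2}$ on the invertible matrices. In case (ii), differentiate under the expectation. In case (iii), differentiate

$$\Phi(W)=|\det W|^{-1}\int\Big(\sum_j\int_0^{y_j}f_j\Big)\rho(W^{-1}y)\,dy .\qquad∎$$

Case (ii) includes the cubic and $\tanh$ nonlinearities with uniform, Laplace or Gaussian sources. If $f$ is polynomial, then $S\cap B$ is semialgebraic and has finitely many components, so the pieces $S_i$ can be taken connected.

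## 4. Examples of failure of the original statement

**Example 1 (stationarity does not replace (A2)).** Let $d=L=1$ and $f(y)=y^3$. Let $x(i)=s$ for all $i$, with $s$ uniform on $[1,2]$. Take $W_0=1$, $\nu_n\le10^{-3}$ and $\sum b_k\le\frac14$. On $[\frac14,\frac54]$ an unperturbed step moves toward $1/s$ without passing it, so the iterates stay in this interval. Theorem 2.3, applied conditionally on $s$, gives $W_n\to1/s$. This limit is almost surely outside $S=\{0,\pm(Es^4)^{-1/4}\}$.

**Example 2 (the pieces cannot always be connected).** Let $d=1$ and $x=\pm1$, and let $\Gamma\subset[1,2]$ be a Cantor set containing $1$. Let $f$ be odd, with $f(y)=y$ on $[0,1]$ and $f(y)=(1+\operatorname{dist}(y,\Gamma))/y$ for $y\ge1$. With the parameters of Example 1 the iterates are bounded. However, $S=\{0\}\cup\Gamma\cup(-\Gamma)$ has uncountably many components.

The last example shows that (A3) cannot be deleted. It adapts Whitney's function [14], which is nonconstant on a connected set of critical points. Related obstructions are known for gradient flows [9] and subgradient sequences [11]. Here the obstruction must occur within algorithm (2.1).

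**Lemma 4.1.** *There is an odd, nonconstant $C^6$ function $\Psi$ on the sphere $\mathbb S^7$ whose critical set is connected. It can be chosen so that $\Psi(w)=E[(w\cdot\xi)|w\cdot\xi|]$ for a random unit vector $\xi$.*

*Proof.* Let $p$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $p'>0$ in between. Write $z=(z_1,z')\in\mathbb R^7$, $\bar p(z)=p(z_1)$ and $Q=[0,1]^7$. The left and right faces of a cube refer to the coordinate $z_1$.

Choose $N=65^7$ disjoint closed cubes $Q_i$ of side $1/130$ in the interior of $Q$. Let $\sigma_i$ be the positive homothety from $Q_i$ onto $Q$. Choose also $N$ disjoint closed cubes $R_i$ in the interior of $Q$, with cross-sections inside $Q'=[\frac13,\frac23]^6$. Their $z_1$-intervals $[a_i,a_i+\lambda]$ are to be disjoint and in increasing order.

Let $\eta:\mathbb R^6\to[0,1]$ be smooth and supported in $(0,1)^6$, with $\{\eta=1\}=Q'$. Put

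$$H(z)=(1-\eta(z'))\,p(z_1)+\frac{\eta(z')}N\sum_ip\Big(\frac{z_1-a_i}\lambda\Big).$$

Since $\partial_1H$ is a sum of nonnegative terms, the critical set of $H$ in $Q$ is easily read off. It consists of the left and right faces of $Q$ and the part of $[0,1]\times Q'$ where $z_1$ lies in no $(a_i,a_i+\lambda)$.

There is a diffeomorphism $\vartheta$, supported in the interior of $Q$, that maps each $Q_i$ onto $R_i$ by a positive homothety: shrink the cubes, move them along disjoint paths, and expand them. The function $u_1=H\circ\vartheta$ equals $\bar p$ outside $Q$ and $(i-1+\bar p\circ\sigma_i)/N$ on $Q_i$. Its critical set in $Q$ is a union of compact connected sets $C_0,\dots,C_N$. The left and right faces of $Q_i$ lie in $C_{i-1}$ and $C_i$, and those of $Q$ lie in $C_0$ and $C_N$.

On the $C^6$ functions equal to $\bar p$ outside $Q$, the map

$$u\mapsto u_1+N^{-1}\sum_i(u-\bar p)\circ\sigma_i$$

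is a contraction in the $C^6$ norm, because $130^6<N$. Let $u$ be its fixed point. The critical set $K$ of $u$ in $Q$ satisfies

$$K=\bigcup_iC_i\ \cup\ \bigcup_i\sigma_i^{-1}(K).$$

As a function of $K$, the right side is a contraction in the Hausdorff metric. It preserves the closed, nonempty class of compact connected subsets of $Q$ that contain both faces. Its unique fixed point $K$ therefore belongs to this class.

On $\mathbb S^7$, start from the odd function $p(3y_1-1)-p(-3y_1-1)$. In a chart with $z_1=3y_1-1$, replace it by $u$ on $Q$, and make the corresponding odd change on the antipodal set. The resulting function $\Psi$ is critical exactly on two caps, an equatorial band and two copies of $K$ joining them. This set is connected.

By the Funk–Hecke and Rodrigues formulas (compare [2, Appendix D]), the kernel $(w\cdot a)|w\cdot a|$ multiplies spherical harmonics of odd degree $j$ by $\pm c\,\Gamma(j/2-1)/\Gamma(j/2+5)$, with $c>0$. These multipliers are nonzero and of order $j^{-6}$. Since $\Delta^3\Psi\in L^2$, there is an odd $\mu\in L^2(\mathbb S^7)$ with

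$$\Psi(w)=\int(w\cdot a)|w\cdot a|\,\mu(a)\,da=\int(w\cdot a)|w\cdot a|\,2\mu^+(a)\,da .$$

Rescale $\Psi$ so that $2\mu^+$ is a probability density. ∎

**Example 3 (failure without (A3)).** *For $d=8$ there are a Lipschitz $f$, a bounded stationary input and parameters as in section 2 with the following properties. Conditions (A1) and (A2) hold, the steps are nonincreasing, and the iterates are bounded by a constant. Yet almost surely the iterates have a limit point outside $S$.*

*The data.* Take $f_1(y)=y+|y|/2$, $f_j(y)=y$ for $j\ge2$, and $L=17$. For small $\delta>0$, choose vectors $v_j$ with $2\sum_{j=1}^8v_jv_j^T+\delta^2E\xi\xi^T=17I$. Let the input cycle through

$$v_1,\ -v_1,\ \dots,\ v_8,\ -v_8,\ \delta\xi,$$

starting at a uniformly random position and using a fresh copy of $\xi$ in each cycle. This input is stationary and bounded. Each block contains every $\pm v_j$ once and one fresh $\delta\xi$, so (A2) holds. If $w_j$ denotes the $j$-th row of $W$, then

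$$\Phi(W)=\tfrac12|W|^2+\tfrac{\delta^2}{68}|w_1|^2\,\Psi(w_1/|w_1|),\qquad G_n=I-W_nW_n^T+O(\delta^2),$$

where the error bound is deterministic on bounded sets.

*Boundedness.* Let $r(W)$ be the operator norm distance to $SO(8)$, and put $D=\{r\le\frac14\}$. For $\nu\le\frac14$ and $|s-1|\le\frac14$ we have $|s+\nu s(1-s^2)-1|\le(1-\nu)|s-1|$. Apply this to the singular values. For small $\delta$, an unperturbed step from $W\in D$ to $W'$ satisfies

$$r(W')-\tfrac1{20}\le(1-\nu)\big(r(W)-\tfrac1{20}\big).$$

The flow $\psi_t$ of (1.1) satisfies the same bound with factor $e^{-t}$. After one unit of time, $r<\frac18$. Hence both motions remain in $D$ under perturbations of amplitude $b\le\frac1{64}$, provided each is preceded by at least one unit of unperturbed time. Take $W_0=I$.

*The equilibria.* The equation $g(W)=0$ says three things. The rows $w_2,\dots,w_8$ are orthonormal and orthogonal to $w_1$. The direction $y=w_1/|w_1|$ is critical for $\Psi$. The length is $|w_1|=(1+\delta^2\Psi(y)/34)^{-1/2}$. For small $\delta$, the set $Z\cap D$ is thus a bundle over the critical set of $\Psi$ with fibre $SO(7)$, so it is connected.

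Let $\pi:D\to SO(8)$ be the orthogonal factor in the polar decomposition. Fix $O\in SO(8)$ whose first row is not critical for $\Psi$. On $SO(8)$ the map $\pi\circ\psi_t$ is homotopic to the identity, hence onto. So the decreasing compact sets $\psi_t(D)\cap\pi^{-1}(O)$ have a common point $W_*$. This point is outside $S$, and its backward orbit stays in $D$.

Along orbits in $D$, $J$ is bounded and $\dot J=|g|^2$ is uniformly continuous. Therefore every forward orbit in $D$ approaches $Z\cap D$, and so does the backward orbit of $W_*$.

*Returning to $W_*$.* Fix $j\ge1$, and consider the Markov chain on $D$ whose rounds are $W\mapsto\psi_j(W)+\chi/(64j)$. From any starting point, finitely many values of $\chi$ in $(-1,1)^{8\times8}$ lead exactly to $W_*$. Indeed, follow the flow until close to $Z\cap D$, cross this connected set by small jumps, jump onto the backward orbit of $W_*$, and follow it.

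By continuity and compactness, the chain comes within $1/j$ of $W_*$ in a bounded number of rounds with probability bounded below, uniformly in the starting point. So for some $K_j$ it does so within $K_j$ rounds with probability at least $1-2^{-j}$.

Stage $j$ of the algorithm consists of $K_j$ rounds of duration $j$. It uses a constant step $\nu^{(j)}$ with $j/\nu^{(j)}$ an integer, and a perturbation of amplitude $1/(64j)$ at the last step of each round. The sampling noise accumulated in this stage has variance $O(\nu^{(j)}jK_j)$, and $h$ is Lipschitz on $D$. Apply Doob's and Gronwall's inequalities. For small $\nu^{(j)}$, the algorithm ends every round within $1/j$ of the chain with the same start and perturbations, with probability at least $1-2^{-j}$, uniformly in the start.

Take the $\nu^{(j)}$ also decreasing and at most $2^{-j-1}/(jK_j)$, and run the stages in succession. Then $\sum\nu_n=\infty$, $\sum\nu_n^2<\infty$, $T_k\to\infty$ and $b_k\to0$. By the Borel–Cantelli lemma, $W_*$ is almost surely a limit point of the iterates. ∎

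## Conclusions

For bounded iterates and under (A1)–(A3), the conclusions of the theorem of He and Xin follow from one auxiliary curve and the two identities (2.2). The equicontinuity and the limiting ODE need only (A1) and (A2).

Neither (A2) nor (A3) can be omitted for general stationary input, which is the setting of the convergence analysis in [8]. The input in Example 3 is not a mixture of independent sources. We have not determined whether independence of the sources would make (A3) unnecessary when both $f$ and the source densities are nonsmooth.
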